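\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\renewenvironment{proof}{\noindent {\bfseries Proof.}}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\JL}[1]{{}_aJ_x^{#1}}
\newcommand{\JR}[1]{{}_xJ_b^{#1}}
\newcommand{\DL}{{}_a^CD_x^{\alpha}}
\newcommand{\DR}{{}_x^CD_b^{\alpha}}

\begin{document}

\title{A Short Proof, by Truncated Powers, of the Fractional DuBois--Reymond Lemma
and of the Euler--Lagrange Equation with only Caputo Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Lazo and Torres showed that the extremizers of a functional depending on a Caputo
derivative satisfy an Euler--Lagrange equation in integral form and, for a regular
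Lagrangian, a differential equation in which all derivatives are of Caputo type.
The existing proofs combine a fundamental lemma of the calculus of variations with
fractional integration by parts and an inversion formula for fractional integrals.
We give a proof that uses none of these. The first variation is evaluated at the
truncated power $(x-s)_+^{\gamma+1}$, and the result is differentiated twice with
respect to $s$. This produces a single identity, from which both Euler--Lagrange
equations and the fractional DuBois--Reymond lemma are read off.
\end{abstract}


\section{Introduction}

Derivatives of non-integer order are a standard way of describing memory and other
nonlocal effects \cite{Kilbas}. They entered the calculus of variations with Riewe
\cite{Riewe}, who used them to write Lagrangians for systems with friction, and
Euler--Lagrange equations for fractional functionals were subsequently obtained by
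Agrawal \cite{Agrawal} and many others. In these equations a Riemann--Liouville
derivative usually appears, even if the Lagrangian contains only a Caputo derivative.

Lazo and Torres \cite{LT} showed how to avoid it. They considered the functional
$\int_a^b L(x,y,\DL y)\,dx$, $0<\alpha<1$, on functions $y\in C^1([a,b])$ with fixed
end values. Let $P$ and $Q$ denote the partial derivatives of $L$ in its second and
third arguments, evaluated along an extremizer. Their two theorems state that
\begin{equation}
\label{eq:intro}
\JR{\alpha}P+Q=\frac{K}{(b-x)^{1-\alpha}}
\qquad\text{and, if $L$ is $C^2$ up to $x=b$,}\qquad
P+\DR Q=0 .
\end{equation}

Two ways of reaching such equations are in use. The first is that of \cite{LT}. A
fractional integration by parts reduces the problem to a fractional DuBois--Reymond
lemma. This lemma is proved by building a variation $\JL{\alpha}(f-K)$ from the
unknown function $f$, and by using that $\JL{\alpha}$ and $\DL$ invert each other.
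Ferreira \cite[Remark~3.2]{Ferreira} observed that this variation need not be
differentiable. He made the argument rigorous, for a weighted functional, in the
larger class of functions with a continuous Caputo derivative. Yusubov, Yusubov and
Mahmudov \cite{YYM} extended it to general power weights, and Bourdin and Ferreira
\cite{BF} treated general endpoint constraints. To apply the argument of
\cite{Ferreira,YYM} to an extremizer in $C^1$, one must add a density step.

The second way is due to Bourdin \cite{Bourdin} and to Bourdin and Idczak
\cite[Theorem~1 and Proposition~6]{BI}. It works with smooth variations, and gives the
shortest proof of the integral equation in \eqref{eq:intro} that we know of. It has
three steps: a fractional integration by parts moves an integral of order $1-\alpha$
onto $Q$; the classical DuBois--Reymond lemma for integrable functions is applied; and
the resulting Abel equation is inverted by means of the semigroup law.

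Here we show that all three steps can be omitted. The truncated power
$(x-s)_+^{\gamma+1}$ is of class $C^1$, its Caputo derivative is another truncated
power, and the integral of a function against it is, by definition, a right fractional
integral at $s$. Hence the first variation in this direction \emph{is} the
Euler--Lagrange equation, integrated twice. The only tools are Euler's beta integral
and the fact that differentiation lowers the order of a fractional integral by one.
No fundamental lemma, classical or fractional, is assumed. The fractional one comes
out as a special case.

Evaluating a linear functional on truncated powers is the idea behind Peano's kernel
theorem, of which Diethelm \cite{Diethelm} gave a fractional version. Shifted
fractional powers also serve as test functions in the finite element method of Jin,
Lazarov and Zhou \cite{JLZ}. What we contribute is their use to derive
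\eqref{eq:intro}, which we have not seen elsewhere.

Section~\ref{sec:2} fixes the notation and proves the elementary facts we need.
Section~\ref{sec:3} contains the argument just described and the DuBois--Reymond
lemma. In Section~\ref{sec:4} we deduce the two Euler--Lagrange equations, and then
check that the second holds under both customary definitions of the Caputo derivative.
Section~\ref{sec:5} concludes.


\section{The Fractional Operators}
\label{sec:2}

Throughout, $a<b$ and $0<\alpha<1$. For $\gamma>0$ we write
\[
\varphi_\gamma(t):=\frac{t^{\gamma-1}}{\Gamma(\gamma)}\quad\text{if } t>0,
\qquad
\varphi_\gamma(t):=0\quad\text{if } t\le 0 .
\]
Thus $\varphi_{\gamma+1}(t)=\int_0^t\varphi_\gamma(u)\,du$, and Euler's beta integral
takes the form
\begin{equation}
\label{eq:beta}
\int_{\R}\varphi_\beta(x-u)\,\varphi_\gamma(u-s)\,du=\varphi_{\beta+\gamma}(x-s),
\qquad \beta,\gamma>0 .
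\end{equation}

\begin{definition}[Riemann--Liouville integrals]
For $h\in L_1([a,b])$ and $\gamma>0$,
\[
\JL{\gamma}h:=\int_a^b\varphi_\gamma(x-u)h(u)\,du,
\qquad
\JR{\gamma}h:=\int_a^b\varphi_\gamma(u-x)h(u)\,du .
\]
We also put $\JR{0}h:=h(x)$.
\end{definition}

\begin{definition}[Caputo derivatives]
\label{def:caputo}
For $f\in C^1([a,b])$ and $g\in C([a,b])$,
\[
\DL f:=\JL{1-\alpha}f',
\qquad
\DR g:=-\frac{d}{dx}\,\JR{1-\alpha}\bigl(g-g(b)\bigr),
\]
the latter wherever the derivative exists.
\end{definition}

This definition of $\DR$ is the one in \cite{Kilbas,Ferreira,YYM}, and it appears as an
identity in \cite[Remark~2.4]{LT}. If $g$ is absolutely continuous, then
$\DR g=-\JR{1-\alpha}g'$ almost everywhere \cite[Theorem~2.1]{Kilbas}. We return to this
second formula in Proposition~\ref{prop:ac}.

The following facts are standard. We include their proofs for completeness.

\begin{lemma}
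\label{lem:basic}
Let $h\in L_1([a,b])$ and $\gamma\ge0$.
\begin{enumerate}
\item[(i)] $\JR{\gamma}h$ is integrable, and
${}_sJ_b^{\gamma+1}h=\int_s^b\JR{\gamma}h\,dx$ for all $s\in[a,b]$.
\item[(ii)] If $h$ is continuous on $[a,b[$, then so is $\JR{\gamma}h$.
\item[(iii)] If $h$ is bounded and $\gamma>0$, then $\JR{\gamma}h\to0$ as $x\to b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\gamma>0$. Part (i) is Fubini's theorem, since
$\int_s^b\varphi_\gamma(u-x)\,dx=\varphi_{\gamma+1}(u-s)$. For (ii), fix $c<b$ and
$0<r<b-c$. On $[a,c]$ we have
\[
\JR{\gamma}h=\int_0^r\varphi_\gamma(t)h(x+t)\,dt+\int_{x+r}^b\varphi_\gamma(u-x)h(u)\,du,
\]
and both terms are continuous by dominated convergence. Part (iii) follows from
$|\JR{\gamma}h|\le\varphi_{\gamma+1}(b-x)\sup|h|$.
\end{proof}

By the mirror images of (ii) and (iii), $\DL f$ is continuous on $[a,b]$ for every
$f\in C^1([a,b])$.


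\section{Truncated Powers and the Fractional DuBois--Reymond Lemma}
\label{sec:3}

We call $\eta$ a \emph{variation} if $\eta\in C^1([a,b])$ and $\eta(a)=\eta(b)=0$.
The next lemma contains the whole argument.

\begin{lemma}[The basic identity]
\label{lem:main}
Let $P,Q\in L_1([a,b])$, and suppose that
\begin{equation}
\label{eq:weak}
\delta(\eta):=\int_a^b\bigl(P\,\eta+Q\;\DL\eta\bigr)\,dx
\end{equation}
vanishes for every variation $\eta$. Then there is a constant $\lambda$ such that, for
each $\gamma\ge\alpha$,
\begin{equation}
\label{eq:main}
\JR{\gamma}P+\JR{\gamma-\alpha}Q=\lambda\,\varphi_\gamma(b-x)
\end{equation}
almost everywhere. If $P$ and $Q$ are continuous on $[a,b[$, then \eqref{eq:main} holds
for all $x\in[a,b[$.
\end{lemma}

\begin{proof}
Put $\eta_1(x):=(x-a)/(b-a)$ and $\lambda:=\delta(\eta_1)$. If $\eta\in C^1([a,b])$ and
$\eta(a)=0$, then $\eta-\eta(b)\eta_1$ is a variation, so
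\[
\delta(\eta)=\lambda\,\eta(b).
\]
For $s\in[a,b]$, take $\eta(x)=\varphi_{\gamma+2}(x-s)$. This function is $C^1$ and
vanishes at $a$. Its derivative is $\varphi_{\gamma+1}(x-s)$, so
$\DL\eta=\varphi_{\gamma+2-\alpha}(x-s)$ by \eqref{eq:beta}. The equality
$\delta(\eta)=\lambda\,\eta(b)$ therefore reads
\[
{}_sJ_b^{\gamma+2}P+{}_sJ_b^{\gamma+2-\alpha}Q=\lambda\,\varphi_{\gamma+2}(b-s).
\]
Differentiate twice with respect to $s$. By Lemma~\ref{lem:basic}(i), each
differentiation lowers the three indices by one and changes the sign of both sides.
This gives \eqref{eq:main} almost everywhere. If $P$ and $Q$ are continuous on $[a,b[$,
then so are both sides of \eqref{eq:main}, by Lemma~\ref{lem:basic}(ii), and they agree
at every point of $[a,b[$.
\end{proof}

\begin{remark}
\label{rem:Q}
Let $P\in L_1([a,b])$, and let $Q$ be integrable on $[a,c]$ for every $c<b$. If
\eqref{eq:weak} exists as a Lebesgue integral for all variations, then
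$Q\in L_1([a,b])$ automatically. Indeed, for $\eta=(x-a)(b-x)$ the continuous function
$\DL\eta$ takes the nonzero value $-\alpha(b-a)^{2-\alpha}/\Gamma(3-\alpha)$ at $b$.
\end{remark}

The case $P=0$ is Lemma~3.2 of \cite{LT}. The growth condition at $a$ imposed there is
not needed.

\begin{lemma}[The fractional DuBois--Reymond lemma]
\label{lem:dbr}
Let $f\in L_1([a,b])$ satisfy
\[
\int_a^b\varphi_\alpha(b-x)\,f(x)\;\DL\eta\,dx=0
\]
for every variation $\eta$. Then $f$ is equal to a constant almost everywhere.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:Q}, Lemma~\ref{lem:main} applies to $P=0$ and
$Q=\varphi_\alpha(b-x)f$. With $\gamma=\alpha$ it gives $f=\lambda$ almost everywhere.
\end{proof}


\section{The Two Euler--Lagrange Equations}
\label{sec:4}

Given a Lagrangian $L=L(x,y,v)$ and numbers $y_a,y_b$, consider
\begin{equation}
\label{eq:J}
\mathcal{J}[y]=\int_a^bL\bigl(x,y,\DL y\bigr)\,dx,
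\qquad y\in C^1([a,b]),\quad y(a)=y_a,\quad y(b)=y_b .
\end{equation}
Let $y$ be an extremizer, local or global, and set
\[
P(x):=L_y\bigl(x,y(x),\DL y\bigr),\qquad Q(x):=L_v\bigl(x,y(x),\DL y\bigr).
\]
For every variation $\eta$, the function $\epsilon\mapsto\mathcal{J}[y+\epsilon\eta]$
has an extremum at $0$. Differentiation under the integral sign gives
\begin{equation}
\label{eq:first}
\int_a^b\bigl(P\,\eta+Q\;\DL\eta\bigr)\,dx=0 .
\end{equation}

If $L$, $L_y$ and $L_v$ are continuous on $[a,b]\times\R^2$, this step is Leibniz's rule
and $P,Q\in C([a,b])$. The first theorem of \cite{LT} also allows $L$ to be singular at
$x=b$. Two conditions are then tacit in its statement and are used in its proof: $P$
belongs to $L_1([a,b])$, the domain of $\JR{\alpha}$, and the first variation may be
computed under the integral sign. We state these conditions explicitly and assume
nothing further. Both hold, for instance, if near the curve $(x,y,\DL y)$ the quantity
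$|L_y|+|L_v|$ is bounded by an integrable function of $x$.

\begin{theorem}[The integral form; {\cite[Theorem~4.1]{LT}}]
\label{thm:int}
Let $L\in C^1([a,b[\,\times\R^2)$ and let $y$ be an extremizer of \eqref{eq:J}, with $P$
integrable and the first variation given by the integral in \eqref{eq:first}. Then there
is a constant $K$ such that
\begin{equation}
\label{eq:ELint}
\JR{\alpha}P+Q(x)=\frac{K}{(b-x)^{1-\alpha}}\qquad\text{for all } x\in[a,b[ .
\end{equation}
\end{theorem}

\begin{proof}
The functions $P$ and $Q$ are continuous on $[a,b[$, and $Q$ is integrable by
Remark~\ref{rem:Q}. Take $\gamma=\alpha$ in Lemma~\ref{lem:main}, and put
$K=\lambda/\Gamma(\alpha)$.
\end{proof}

\begin{remark}
Without the tacit conditions, \eqref{eq:ELint} may have no meaning. Let
$0<\sigma<\alpha$, $y_a=y_b=0$ and
\[
L=\varphi_\sigma(b-x)\,v-\frac{(b-x)^{\sigma-\alpha-1}}{\Gamma(\sigma-\alpha)}\,y .
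\]
By \eqref{eq:beta}, the first term contributes
$\int_a^b\varphi_{1+\sigma-\alpha}(b-x)\,y'\,dx$ to $\mathcal{J}[y]$, and an integration
by parts shows that the second term cancels it. So every admissible $y$ is an
extremizer, while $\JR{\alpha}P$ diverges.
\end{remark}

The main theorem needs no such conditions.

\begin{theorem}[The equation with only Caputo derivatives; {\cite[Theorem~4.2]{LT}}]
\label{thm:caputo}
Let $L\in C^2([a,b]\times\R^2)$ or, more generally, let $L$, $L_y$ and $L_v$ be
continuous on $[a,b]\times\R^2$. If $y$ is an extremizer of \eqref{eq:J}, then $Q(b)=0$,
the derivative $\DR Q$ exists at every point of $[a,b]$, and
\begin{equation}
\label{eq:ELcaputo}
L_y\bigl(x,y,\DL y\bigr)+\DR\,L_v\bigl(x,y,\DL y\bigr)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Here $P,Q\in C([a,b])$. Lemma~\ref{lem:main}, with $\gamma=1$ and with $\gamma=\alpha$,
gives
\[
\int_x^bP(u)\,du+\JR{1-\alpha}Q=\lambda,
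\qquad
\JR{\alpha}P+Q(x)=\lambda\,\varphi_\alpha(b-x)
\]
on $[a,b[$. Let $x\to b$ and use Lemma~\ref{lem:basic}(iii). The first identity yields
$\lambda=0$, and then the second yields $Q(b)=0$. Both identities now hold on $[a,b]$,
and
\[
\DR Q=-\frac{d}{dx}\,\JR{1-\alpha}Q=\frac{d}{dx}\int_x^bP(u)\,du=-P(x).
\]
\end{proof}

The passage to the limit at $b$ is borrowed from \cite{LT}. The case $\gamma=1$ of
\eqref{eq:main} is the identity that \cite{Bourdin,BI} obtain from the classical
DuBois--Reymond lemma.

The results of \cite{LT} are now proved, and what follows concerns only a matter of
definitions. In \cite{LT} the right Caputo derivative is introduced by the formula
$-\JR{1-\alpha}g'$, whereas the inversion rule $\DR\,\JR{\alpha}h=h$, which is applied
there to obtain \eqref{eq:ELcaputo} almost everywhere, belongs to
Definition~\ref{def:caputo}. To use the former formula for $g=Q$, one has to know that
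$Q$ is absolutely continuous. This is not obvious, because $\DL y$ need not be
differentiable. Any of the proofs discussed in the introduction would need the same
supplement, and we have not found it in them. We supply it here, so that
Theorem~\ref{thm:caputo} holds under either reading.

We use two standard facts about the Sobolev spaces
$H^\sigma=\{h\in L_2(\R):(1+|\xi|)^\sigma\hat h\in L_2(\R)\}$. A continuous function in
$H^1$ is absolutely continuous on bounded intervals. For $0<\beta<1$, a function
$h\in L_2(\R)$ lies in $H^\beta$ if and only if
\begin{equation}
\label{eq:gagliardo}
\iint_{\R^2}\frac{|h(x)-h(u)|^2}{|x-u|^{1+2\beta}}\,dx\,du<\infty
\end{equation}
(see \cite[Proposition~3.4]{DPV}).

\begin{proposition}[Agreement of the two definitions]
\label{prop:ac}
If $L\in C^2([a,b]\times\R^2)$ in Theorem~\ref{thm:caputo}, then $Q$ is absolutely
continuous on $[a,b]$. Consequently, \eqref{eq:ELcaputo} holds almost everywhere with
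$\DR Q$ understood as $-\JR{1-\alpha}Q'$.
\end{proposition}

\begin{proof}
Put $\beta=1-\alpha$ and $v=\JL{\beta}y'$. The kernel
$k_\gamma(t)=e^{-t}\varphi_\gamma(t)$ has Fourier transform $(1+i\xi)^{-\gamma}$, so
convolution with it, or with its reflection, maps $H^\sigma$ into $H^{\sigma+\gamma}$.
On $[a,b]$, the function $e^{-x}v$ coincides with
$w:=k_\beta*(e^{-x}y'\,\mathbf{1}_{[a,b]})\in H^\beta$. Moreover, $v$ is H\"older
continuous of order $\beta$, because $y'$ is bounded and
$\int_\R|\varphi_\beta(t+r)-\varphi_\beta(t)|\,dt=2r^\beta/\Gamma(\beta+1)$ for $r>0$.

Let $\ell$ be the affine function that agrees with $P$ at $a$ and $b$. Define
$R=e^x(P-\ell)$ on $[a,b]$ and $R=0$ elsewhere. Since $L_y$ is Lipschitz on bounded
sets, there is a constant $C$ such that, for $x,u\in[a,b]$,
\[
|R(x)-R(u)|\le C\bigl(|x-u|+|w(x)-w(u)|\bigr),
\qquad
|R(x)|\le C\,d(x)^\beta,
\]
where $d(x)=\min\{x-a,b-x\}$. By the first bound, the part of the integral
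\eqref{eq:gagliardo} for $R$ over $[a,b]^2$ is finite. The remaining part is at most a
constant times $\int_a^bR^2d^{-2\beta}\,dx$, which is finite by the second bound. Hence
$R\in H^\beta$.

By the proof of Theorem~\ref{thm:caputo},
\[
-Q(x)=\JR{\alpha}P=\JR{\alpha}\ell+e^{-x}\int_\R k_\alpha(u-x)R(u)\,du .
\]
The term $\JR{\alpha}\ell$ is a linear combination of $(b-x)^\alpha$ and
$(b-x)^{\alpha+1}$. The last integral is a continuous function of $x$ that belongs to
$H^{\beta+\alpha}=H^1$. Thus both terms are absolutely continuous on $[a,b]$.
\end{proof}


\section{Conclusion}
\label{sec:5}

Evaluating the first variation at a truncated power and differentiating twice gives the
identity \eqref{eq:main}. Its case $\gamma=\alpha$ is the Euler--Lagrange equation in
integral form (Theorem~\ref{thm:int}), and contains the fractional DuBois--Reymond lemma
(Lemma~\ref{lem:dbr}). Its cases $\gamma=\alpha$ and $\gamma=1$ together give the
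equation with only Caputo derivatives (Theorem~\ref{thm:caputo}). The test functions are
explicit, do not depend on the extremizer, and belong to the class $C^1$ in which the
problem is posed. The $C^2$ hypothesis of \cite{LT} serves only to write the Caputo
derivative of $L_v$ in terms of an ordinary derivative (Proposition~\ref{prop:ac}).


\end{document}
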